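# AN ENERGY FUNCTION AND SHARP CONVERGENCE CONDITIONS FOR THE EXTENDED ADAPTIVE ROBBINS-MONRO PROCEDURE USING SIMULTANEOUS PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure of Maeda and Kanata seeks a least-square input of an unknown system from two noisy measurements per iteration. Under their conditions on the system, we show that its mean dynamics dissipate an explicit energy, however large the residual is. This gives almost sure convergence to the stationary set for perturbation sizes $t^{-\varepsilon}$ with any $0<\varepsilon<1/2$, under a moment condition that allows infinite variance. Suppose further that the noise and perturbations are i.i.d., the noise has a positive density, and the stationary points are nondegenerate. Then the conclusions of their theorem hold if and only if $\varepsilon<1/2$, the noise and the reciprocal perturbations have moments of order $1/(1-\varepsilon)$, and the squared error has only one local minimizer. Their conditions do not imply the last requirement, so their theorem is false as printed. We also obtain convergence rates at nondegenerate minimizers under second-moment conditions, and prove that the right angle in their shape condition cannot be enlarged. If the squared error is coercive, a sufficiently large ridge term removes the need for that condition.

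**Keywords.** Adaptive Robbins-Monro Procedure, Simultaneous Perturbation, Least-square Approximation, Lyapunov Function

## 1. INTRODUCTION

Let an unknown static system map an input $u\in\mathbb R^n$ to an output $f(u)\in\mathbb R^m$. A measurement at $u$ returns $z=f(u)+\psi$, where the noise $\psi$ has mean zero. Given a desired output $r$, we wish to minimize

$$J(u)=\tfrac12|F(u)|^2,\qquad F(u)=f(u)-r. \tag{1}$$

When $m>n$, the residual $F(u_*)$ at a minimizer $u_*$ is usually not zero.

For $m=n$, adaptive Robbins-Monro (ARM) procedures find a root of $F$ while estimating its Jacobian (Nevel'son et al.(1973), Ruppert(1985), Wei(1987)). Maeda et al.(1992) extended the ARM procedure to $m>n$. Maeda et al.(1994) then used the simultaneous perturbation of Spall(1992) to reduce its cost to two measurements per iteration. Their Theorem 2.1, whose proof is omitted, asserts that the input $u_t$, the Jacobian estimate $K_t$ and its Gram matrix $H_t$ satisfy

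$$u_t\to u_*,\qquad K_t\to f'(u_*),\qquad H_t\to f'(u_*)^Tf'(u_*)\qquad\text{a.s.} \tag{2}$$

It assumes finite noise variance, a shape condition on $f'$, and perturbation sizes $t^{-\varepsilon}$ with $1/4<\varepsilon<1/2$.

Later analyses of averaged Jacobians, such as Spall(2000), concern equations that have a root. The closest recent result we know is Nguyen(2026), on a stochastic Gauss-Newton recursion with an averaged Jacobian. It uses observed derivatives, fourth moments and projection onto a compact set. It also assumes zero residual, and that every admissible gain matrix directs the mean step toward the solution. With a nonzero residual this fails, because a small error in $K_t$ moves the iterate even when $u_t=u_*$.

Forneron et al.(2023) prove global convergence of the deterministic Gauss-Newton method under a rank condition and for moderate residuals. Ghadimi et al.(2020) reach stationary points of composite functions by a different recursion, which uses sampled derivatives. Wang et al.(1998) give necessary and sufficient noise conditions for random-direction algorithms without an estimated gain matrix.

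In this paper we analyze the recursion of Maeda et al.(1994) without projection and without a bound on the residual. The difficulty is that $u_t$ and $K_t$ move on the same time scale, so $J(u_t)$ need not decrease. Our main observation is that

$$\tfrac12|F(u)|^2+\tfrac12\,|\text{projection of }F(u)\text{ onto the range of }K|^2$$

does decrease along the mean dynamics, under their shape condition. From this we obtain a convergence theorem under weaker hypotheses. For nondegenerate problems and i.i.d. noise with a positive density, we obtain an exact criterion for (2).

## 2. MAIN ALGORITHM AND CONVERGENCE THEOREMS

Write $A(u)=f'(u)$. The norm $|\cdot|$ is Euclidean, also for matrices, and $\|\cdot\|$ is the operator norm. Let $\xi_t\in\mathbb R^n$ be the perturbation and $\zeta_t$ the vector of the reciprocals of its components. We measure $z_t^\pm=f(u_t\pm c_t\xi_t)+\psi_t^\pm$. Starting from any fixed $u_1,K_1$, the algorithm is

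$$u_{t+1}=u_t-\frac1tG(K_t)\Big(\frac{z_t^++z_t^-}{2}-r\Big),\qquad G(K)=(K^TK+\lambda I)^{-1}K^T, \tag{3}$$

$$K_{t+1}=\frac{tK_t+Z_t}{t+1},\qquad Z_t=\frac{z_t^+-z_t^-}{2c_t}\,\zeta_t^T. \tag{4}$$

We put $H_t=K_t^TK_t+\lambda I$. If this matrix is singular, it is replaced by $I$, also in (3). The choice $\lambda=0$ is exactly the procedure of Maeda et al.(1994). A positive $\lambda$ adds a Levenberg-Marquardt ridge.

Let $\mathcal F_t$ be generated by the noises and perturbations before iteration $t$.

**Conditions**

**[1]** $f$ is $C^2$, $\|A(u)\|\le m_1$ for all $u$, and $f''$ is bounded.

**[2]** $\lambda=0$, and there is $\mu>0$ such that

$$A(a)v\cdot A(b)v\ge\mu|v|^2\qquad(a,b,v\in\mathbb R^n). \tag{5}$$

In addition, at least one of the following holds:

- (a) $v^TA(a)^TA(b)A(c)^TA(d)v\ge\mu|v|^2$ for all $a,b,c,d,v$;
- (b) $m=n$;
- (c) $|u|\,\|f''(u)\|$ is bounded.

**[2′]** $\lambda>2m_1^2$, and $J(u)\to\infty$ as $|u|\to\infty$.

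**[3]** $C_1t^{-\varepsilon}\le c_t\le C_2t^{-\varepsilon}$, where $C_1>0$ and $0<\varepsilon<1$. We put $p=1/(1-\varepsilon)$.

**[4]** $\xi_t$ is independent of $\mathcal F_t$. Its components are independent, symmetric, nonzero and uniformly bounded. Also $\mathrm E(\psi_t^\pm\mid\mathcal F_t,\xi_t)=0$.

**[5]** All the $\xi_t^{(j)}$ and $\psi_t^\pm$ are independent. The $\xi_t^{(j)}$ have a common law, and the $\psi_t^\pm$ have a common law that is not concentrated at $0$.

**[6]** $\varepsilon<1/2$, and at least one of the following holds:

- (a) $\sup_t\mathrm E\{(1+|\psi_t^\pm|)^q|\zeta_t|^q\}<\infty$ for some $q>p$;
- (b) [5] holds, $\mathrm E|\psi|^p<\infty$ and $\mathrm E|\zeta|^p<\infty$.

The condition [2′] is an alternative to [2] and is assumed only where it is named. It imposes no rank condition. Inequality (5) says that the images of one direction under any two Jacobians form an acute angle.

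The hypotheses of Maeda et al.(1994) imply [1], [2] with (a), [3], [4], and [6](a) with $q=2$. Here we read their condition on the perturbation as in Spall(1992), with a bounded second inverse moment and independence from the noise. Note that $p<2$ when $\varepsilon<1/2$, and that $p\to1$ as $\varepsilon\to0$.

**Theorem 2.1** Assume [1], [3] and [4]. Assume also either [2] and [6], or [2′] and [6](a). Then the following hold with probability 1.

(i) $u_t$ is bounded, $J(u_t)$ converges, and

$$\nabla J(u_t)\to0,\qquad K_t-A(u_t)\to0,\qquad H_t-A(u_t)^TA(u_t)\to\lambda I.$$

(ii) $u_t$ converges to a stationary point of $J$ if the stationary set is totally disconnected, or if $f$ is real analytic and [6](a) holds.

Conversely, if [1]–[5] hold and [6] fails, then $K_t$ is unbounded with probability 1.

In particular, [1]–[4] and [6] give (2) whenever $J$ has only one stationary point. The next theorem identifies the possible limits when there are several.

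**Theorem 2.2** Assume [1]–[6], and let $\psi$ have a density.

(i) With probability 1, $u_t$ does not converge to a point at which $\nabla^2J$ has a negative eigenvalue.

(ii) If the density is everywhere positive, each stationary point with $\nabla^2J>0$ is the limit of $u_t$ with positive probability.

**Corollary 2.3** Assume [1]–[5]. Let $\psi$ have an everywhere positive density, and let $\nabla^2J$ be nonsingular at every stationary point. Fix a global minimizer $u_*$. Then (2) holds if and only if

$$\varepsilon<\tfrac12,\qquad \mathrm E|\psi|^{1/(1-\varepsilon)}<\infty,\qquad \mathrm E|\zeta|^{1/(1-\varepsilon)}<\infty,$$

and $J$ has no other local minimizer.

To state the rates, let $u_*$ now be any stationary point, and put

$$A_*=A(u_*),\quad \rho=F(u_*),\quad H=A_*^TA_*,\quad S=\sum_i\rho^{(i)}\nabla^2f^{(i)}(u_*),\quad B=H^{-1}S.$$

The matrix $B$ is similar to a symmetric matrix. Let $b_0$ be its least eigenvalue, and define

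$$\kappa=1-\sqrt{\max(0,-b_0)},\qquad \Psi(\tau)=\sum_{j\ge0}\frac{(-B)^j\tau^{2j+1}}{(2j+1)!}.$$

The Hessian $\nabla^2J(u_*)=H+S$ is positive definite exactly when $\kappa>0$. It has a negative eigenvalue exactly when $\kappa<0$. We also put $g=\frac12\mathrm Ef''(u_*)[\xi,\xi]$ and, for $f\in C^3$, $\Theta=\frac16\mathrm E\{f'''(u_*)[\xi,\xi,\xi]\zeta^T\}$.

**Theorem 2.4** Assume [1]–[6] and $t^\varepsilon c_t\to c$. Let $V=\mathrm E\psi\psi^T$ and $\nu=\mathrm E(\xi^{(1)})^{-2}$ be finite. Suppose that $\varepsilon\ge1/4$, or that $f\in C^3$ and $\varepsilon\ge1/6$. Put $\beta=1/2-\varepsilon$. Let $\kappa>0$, and let $\Omega_*=\{u_t\to u_*\}$ have positive probability. Conditionally on $\Omega_*$, the following hold.

(i) If $\kappa>\beta$, then $t^\beta(u_t-u_*)$ is asymptotically normal with covariance

$$\frac{\nu\,\rho^TV\rho}{2c^2}\int_0^\infty e^{-(1+2\varepsilon)\tau}\,\Psi(\tau)H^{-2}\Psi(\tau)^T\,d\tau.$$

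The limiting mean is $0$ for $\varepsilon>1/6$, and $-c^2(\frac49H+S)^{-1}(\frac23A_*^Tg+\Theta^T\rho)$ for $\varepsilon=1/6$.

(ii) If $\kappa\le\beta$ and $\psi$ has a density, then $\limsup_t\log|u_t-u_*|/\log t=-\kappa$ a.s.

(iii) If $\rho=0$ and $\varepsilon\ge1/4$, then $\sqrt t\,(u_t-u_*)$ is asymptotically normal with covariance $\frac12H^{-1}A_*^TVA_*H^{-1}$. The limiting mean is $0$ for $\varepsilon>1/4$, and $-2c^2H^{-1}A_*^Tg$ for $\varepsilon=1/4$.

Suppose that $\rho^TV\rho>0$ and $\kappa>1/3$. The earlier range $\varepsilon>1/4$ then gives a rate slower than $t^{-1/4}$. For $f\in C^3$, the newly admitted value $\varepsilon=1/6$ gives $t^{-1/3}$, the order obtained by Spall(1992) for a directly observed loss.

The new ingredient of the proofs is the identity (11) below. It is analogous to the energy law of the heavy ball method (Gadat et al.(2018)). Ghadimi et al.(2020) also add the value of a step subproblem to the objective, for their recursion. The remaining arguments adapt known techniques, which we credit where they occur.

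### 2.1 Averaging the noise

The letters $C$ and $k$ denote positive constants that may change from line to line. Pathwise estimates are meant for large $t$, and their constants may depend on the path. Put $\gamma_t=1/(t+1)$ and $\langle x\rangle_t=t^{-1}\sum_{s<t}x_s$, so that

$$\langle x\rangle_{t+1}=\langle x\rangle_t+\gamma_t(x_t-\langle x\rangle_t). \tag{6}$$

For martingale differences and $1<q\le2$, we use the inequality $\mathrm E|\sum x_t|^q\le C\sum\mathrm E|x_t|^q$ of von Bahr et al.(1965).

**Lemma 2.5** (i) Let $x_t$ be martingale differences with $\mathrm E|x_t|^q\le Ct^{q\alpha}$, where $1<q\le2$. Then $\langle x\rangle_t=O(t^{-\theta})$ a.s. for every $\theta<\min(1,1-\alpha-1/q)$.

(ii) Assume [3] with $\varepsilon<1/2$. Let $w_t$ be i.i.d. and symmetric with $\mathrm E|w|^p<\infty$, and let $x_t=w_t/c_t$. Then a.s. $\sum\gamma_tx_t$ converges, $\langle x\rangle_t\to0$, and $\sum\gamma_t|\langle x\rangle_t|^2<\infty$.

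*Proof.* (i) The martingale $\sum t^{\theta-1}x_t$ is bounded in $L^q$, so it converges. Apply Kronecker's lemma.

(ii) We use the Marcinkiewicz-Zygmund truncation $x_t'=x_t1\{|w_t|^p\le t\}$. By the Borel-Cantelli lemma, $x'_t=x_t$ eventually. The $x_t'$ are independent and centered. Since $p<2$,

$$\sum t^{-2}\mathrm E|x_t'|^2\le C\,\mathrm E\Big(|w|^2\sum_{t\ge|w|^p}t^{-2/p}\Big)\le C\,\mathrm E|w|^p.$$

This gives the first two assertions. The third follows from $\sum_t\gamma_t\mathrm E|\langle x'\rangle_t|^2\le\sum_s\mathrm E|x_s'|^2\sum_{t>s}t^{-3}<\infty$. ∎

Let $\mathcal C$ be the closed convex hull of the matrices $A(u)$. It is compact. By multilinearity, (5) and [2](a) extend to matrices in $\mathcal C$. Hence, under [2] or [2′], $K^TK+\lambda I$ is invertible on $\mathcal C$. Define

$$X_t=(u_t,K_t),\qquad v(u,K)=G(K)F(u),\qquad h(u,K)=(-v,\;A(u)-K).$$

**Lemma 2.6** Assume [1], [3], [4] and [6], and let $K^TK+\lambda I$ be invertible on $\mathcal C$. Almost surely there are $Y_t=(\bar u_t,\bar K_t)$ with $\bar K_t\in\mathcal C$, and numbers $\delta_t\ge1/t$, such that $|X_t-Y_t|\le\delta_t$, $\delta_t\to0$, $\sum\gamma_t\delta_t^2<\infty$, and

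$$Y_{t+1}=Y_t+\gamma_t\{h(Y_t)+(e_t^u,e_t^K)\},\quad |e_t^u|\le C\delta_t(1+|F(\bar u_t)|),\quad |e_t^K|\le C\delta_t. \tag{7}$$

Under [6](a), $\delta_t=O(t^{-\alpha})$ for some $\alpha>0$.

*Proof.* Put $\bar\psi_t=(\psi_t^++\psi_t^-)/2$, $\eta_t=(\psi_t^+-\psi_t^-)/2$, and

$$\bar f_t(u)=\frac{f(u+c_t\xi_t)+f(u-c_t\xi_t)}2,\qquad d_t(u)=\frac{f(u+c_t\xi_t)-f(u-c_t\xi_t)}{2c_t}.$$

Uniformly in $u$, we have $|d_t|\le C$, $|d_t(u)-A(u)\xi_t|\le Cc_t$ and $|\bar f_t-f|\le Cc_t^2$. Since $\mathrm E\xi_t\zeta_t^T=I$,

$$Z_t=A(u_t)+b_t+M_t+\eta_t\zeta_t^T/c_t. \tag{8}$$

Here $b_t=\mathrm E(d_t(u_t)\zeta_t^T\mid\mathcal F_t)-A(u_t)=O(c_t)$, and $M_t$ is a martingale difference with $|M_t|\le C(1+|\zeta_t|)$.

Set $\bar K_t=t^{-1}\{A(u_1)+\sum_{s<t}A(u_s)\}\in\mathcal C$. Then

$$K_t-\bar K_t=O(t^{-\varepsilon})+\langle M\rangle_t+\langle\eta\zeta^T/c\rangle_t.$$

In case [6](a) we may take $q\le2$, and both averages decay polynomially by Lemma 2.5(i). In case [6](b), part (i) with $q=p$ applies to the first average, and part (ii) to the second.

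Thus $K_t$ eventually lies in a fixed compact neighborhood $\mathcal C^+$ of $\mathcal C$ on which $G$ is smooth. From then on,

$$u_{t+1}=u_t+\gamma_t\{-G(K_t)F(u_t)+a_t+\ell_t\}, \tag{9}$$

where

$$a_t=-(1+1/t)\,G(K_t)\bar\psi_t\,1\{K_t\in\mathcal C^+\},$$

$$\ell_t=-G(K_t)\{F(u_t)/t+(1+1/t)(\bar f_t(u_t)-f(u_t))\}.$$

By Lemma 2.5(i), $\langle a\rangle_t$ decays polynomially. Take

$$\bar u_t=u_t-\langle a\rangle_t,\qquad \delta_t=|K_t-\bar K_t|+|\langle a\rangle_t|+c_t^2+1/t.$$

By (6), the recursion for $\bar u_t$ has the increment in (9) with $a_t$ replaced by $\langle a\rangle_t$. Also $\bar K_{t+1}=\bar K_t+\gamma_t(A(u_t)-\bar K_t)$. Since $F$, $A$ and $G|_{\mathcal C^+}$ are Lipschitz, (7) follows. ∎

### 2.2 The energy and the proof of Theorem 2.1

Define

$$\Lambda(u,K)=J(u)+\max_w\Big\{F\cdot Kw-\tfrac12|Kw|^2-\tfrac\lambda2|w|^2\Big\}=\tfrac12|F|^2+\tfrac12F^TKG(K)F.$$

Then $J\le\Lambda\le2J$. The maximum is attained at $w=v$, where $K^T(F-Kv)=\lambda v$. As a function of $(F,K)$, the energy has the gradients

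$$\nabla_F\Lambda=F+Kv,\qquad\nabla_K\Lambda=(F-Kv)v^T. \tag{10}$$

Therefore, with $A=A(u)$,

$$\nabla\Lambda\cdot h=-(F+Kv)\cdot Av+(F-Kv)\cdot(A-K)v=-2Kv\cdot Av-\lambda|v|^2. \tag{11}$$

The terms $F\cdot Av$ cancel, which is why the size of the residual plays no role. For $K\in\mathcal C$, the right side is at most $-k|v|^2$ under either [2] or [2′].

*Step 1: boundedness.* Write $(u,K)=Y_t$. We have $F(u)=F(0)+\hat Au$, where $\hat A\in\mathcal C$ is the average of $A$ on the segment $[0,u]$.

Suppose [2](a) holds. With $w=(K^TK)^{-1}u$,

$$u\cdot G(K)\hat Au=w^TK^T\hat AK^TKw\ge k|u|^2.$$

By (7), $|\bar u_{t+1}|^2\le(1-k\gamma_t)|\bar u_t|^2+C\gamma_t$. Hence $\bar u_t$ is bounded.

For the other cases, let $\tilde A\in\mathcal C$ be the average of $A$ on $[\bar u_t,\bar u_{t+1}]$. The increment of $F$ is exactly $\tilde A(\bar u_{t+1}-\bar u_t)$. Since $\Lambda$ is quadratic in $F$ and smooth in $K$, (7) and (10) give

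$$\frac{\Lambda(Y_{t+1})-\Lambda(Y_t)}{\gamma_t}=-2Kv\cdot\tilde Av-\lambda|v|^2+(F-Kv)\cdot(A-\tilde A)v+O\big(\delta_t(1+|F|^2)\big). \tag{12}$$

Under [2](b) the third term vanishes, because $Kv=F$. Under [2](c) the step has length at most $C\gamma_t(1+|u|)$, so $\|A-\tilde A\|\le C\gamma_t$ and the third term is absorbed in the last.

In both cases (5) gives $u\cdot K^TF\ge\mu|u|^2-C|u|$. Thus $|v|$ and $|F|$ are at least $k|u|-C$, and $|v|^2\ge k\Lambda-C$. Now (12) gives $\Lambda(Y_{t+1})\le(1-k\gamma_t)\Lambda(Y_t)+C\gamma_t$, and $\bar u_t$ is bounded.

Under [2′], we have $|v|\le(m_1^2/\lambda)|u|+C$ with $m_1^2/\lambda<1/2$. So (7) gives $|\bar u_t|=O(t^{1/2})$, whence $\|A-\tilde A\|=O(t^{-1/2})$. By (12),

$$1+\Lambda(Y_{t+1})\le\{1+C\gamma_t(\delta_t+t^{-1/2})\}\{1+\Lambda(Y_t)\}.$$

The product of these factors converges under [6](a). Hence $J(\bar u_t)$ is bounded, and so is $\bar u_t$.

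*Step 2: assertion (i).* Put $D=K-A(u)$, so that $|h|^2=|v|^2+|D|^2$. We have

$$\nabla J=(K^TK+\lambda I)v-D^TF. \tag{13}$$

By (10), (13) and Step 1, $|\nabla\Lambda|\le C|h|$ at $Y_t$. Let the subscript $t$ denote evaluation at $Y_t$. Taylor's formula and (11) give

$$\Lambda_{t+1}\le\Lambda_t-k\gamma_t|v_t|^2+C\gamma_t\delta_t|h_t|+C\gamma_t^2(|h_t|+\delta_t)^2.$$

Also $|D_{t+1}|\le(1-\gamma_t)|D_t|+C\gamma_t(|v_t|+\delta_t)$. By convexity of the square,

$$|D_{t+1}|^2\le(1-\gamma_t)|D_t|^2+C\gamma_t(|v_t|^2+\delta_t^2).$$

For a sufficiently small $k_1>0$, the function $W=\Lambda+k_1|D|^2\ge0$ therefore satisfies

$$W_{t+1}\le W_t-k\gamma_t|h_t|^2+C\gamma_t\delta_t^2. \tag{14}$$

Thus $W_t$ has a limit $W_\infty$, and $\sum\gamma_t|h_t|^2<\infty$.

Since $|h_{t+1}-h_t|\le C\gamma_t$, each time at which $|h_t|$ exceeds a fixed positive level begins a stretch that contributes a fixed amount to this series. Hence $h_t\to0$. Assertion (i) follows from (13), from $X_t-Y_t\to0$, and from $\Lambda-J=\frac12v^T(K^TK+\lambda I)v$.

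*Step 3: assertion (ii).* The sequence $\bar u_t$ is bounded and its increments vanish, so its limit set is connected. This settles the totally disconnected case.

For analytic $f$ we use the method of Łojasiewicz, as Tadić(2015) does for stochastic gradients. The inequality of Łojasiewicz(1965) states that a real analytic $W$ satisfies $|W-W(Y)|^\theta\le C|\nabla W|$ near any point $Y$, for some $\theta\in[1/2,1)$. Cover the limit set of $Y_t$ by finitely many such neighborhoods. Since $|\nabla W|\le C|h|$ at $Y_t$, we obtain $|W_t-W_\infty|^\theta\le C|h_t|$ for one such $\theta$.

Let $\delta_t=O(t^{-\alpha})$, and put $\tilde W_t=W_t-W_\infty+C't^{-2\alpha}$ and $s_t=|h_t|+t^{-\alpha}$. For large $C'$, (14) gives $\tilde W_t-\tilde W_{t+1}\ge k\gamma_ts_t^2$. So $\tilde W_t$ decreases strictly to $0$. Moreover $\tilde W_t^\theta\le Cs_t$. By concavity,

$$\tilde W_t^{1-\theta}-\tilde W_{t+1}^{1-\theta}\ge(1-\theta)\tilde W_t^{-\theta}(\tilde W_t-\tilde W_{t+1})\ge k\gamma_ts_t.$$

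Hence $\sum|Y_{t+1}-Y_t|\le C\sum\gamma_ts_t<\infty$, and $Y_t$ converges.

*Step 4: the converse.* Suppose first that $\mathrm E|\psi|^p$ or $\mathrm E|\zeta|^p$ is infinite. By independence, $\mathrm E|\eta|^p$ is finite only if $\mathrm E|\psi|^p$ is. Choose $a>0$ with $\mathrm P(|\eta|>a)>0$. The i.i.d. variables $w_t=|\eta_t||\zeta_t|1\{|\eta_t|>a\}$ then have infinite $p$-th moment. By the Borel-Cantelli lemma, $\limsup w_t/t^{1-\varepsilon}=\infty$ a.s.

Since $|d_t|\le C$, we have $|Z_t|\ge w_t/(2c_t)$ for large $t$. Thus $Z_t/t$ is unbounded. As $Z_t=(t+1)K_{t+1}-tK_t$, so is $K_t$.

Suppose next that both moments are finite and $\varepsilon\ge1/2$, so that $p\ge2$. By the strong law, $K_t-\langle\eta\zeta^T/c\rangle_t$ is bounded. Some entry of $\langle\eta\zeta^T/c\rangle_t$ has variance at least $kt^{2\varepsilon-1}\ge k$. After standardization it is asymptotically normal, by Lindeberg's theorem. Its upper limit therefore exceeds any given number with positive probability, and by Kolmogorov's zero-one law it is infinite a.s. ∎

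### 2.3 Proofs of Theorem 2.2 and Corollary 2.3

From now on $\lambda=0$. Among states with $K$ of full rank, the zeros of $h$ are the points $X_*=(u_*,A_*)$ with $u_*$ stationary. Write $A'[x]$ for the derivative of $A$ at $u_*$ in the direction $x$. Since $A_*^T\rho=0$, the derivative of $h$ at $X_*$ is

$$L(x,\Delta)=(-x-H^{-1}\Delta^T\rho,\;A'[x]-\Delta).$$

Using $A'[x]^T\rho=Sx$, one checks by differentiation that

$$e^{\tau L}(x,\Delta)=e^{-\tau}\Big(x(\tau),\;\Delta+\int_0^\tau A'[x(s)]\,ds\Big),\qquad x(\tau)=\Psi'(\tau)x-\Psi(\tau)H^{-1}\Delta^T\rho. \tag{15}$$

Hence all eigenvalues of $L$ have real part at most $-\kappa$.

The next lemma excludes both convergence to saddles and convergence faster than $t^{-\kappa}$. General results on avoiding saddles go back to Pemantle(1990) and Brandière et al.(1996). We give a cone argument that needs no second moments.

**Lemma 2.7** Assume [1]–[6], and let $\psi$ have a density. Let $b_0<0$, $0\le\theta<1$ and $\theta>\kappa$. There is an open ball $\mathcal B$ about $X_*$ such that

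$$\mathrm P\{X_t\in\mathcal B\text{ for all large }t,\text{ and }|u_t-u_*|=O(t^{-\theta})\}=0.$$

*Proof.* Since $B$ is diagonalizable, (15) shows that $e^{\kappa\tau}e^{\tau L}$ has a limit $P$ as $\tau\to\infty$. The semigroup property gives $P^2=P$. Let $x_0$ be an eigenvector of $B$ for $b_0$, and put $y_0=(x_0,0)$. The first component of $Py_0$ is $x_0/2$.

Choose $k_0\in(0,1/3]$ so that the cone $\mathcal K=\{y:|Py|\ge k_0|y|\}$ contains $y_0$. Suppose that

$$\|R\|\le k_0/(2\|P\|), \tag{16}$$

and let $y'=(P+R)y$ with $y\in\mathcal K$. Then $|Py'|\ge\frac12|Py|$ and $|y'|\le\frac32|Py|$, so $y'\in\mathcal K$. Fix an integer $N$ with $N^{\theta-\kappa}>2$ and $\|N^\kappa e^{L\log N}-P\|\le k_0/(4\|P\|)$.

Consider two trajectories that stay in $\mathcal B$ from time $T$ on and use the same noises and perturbations from then on. Differentiating (3) and (4) along the segment between them shows that their difference satisfies

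$$y_{t+1}=\{I+\gamma_t(L+U_t+R_t)\}y_t,\qquad U_t(x,\Delta)=\big(-G'(A_*)[\Delta]\bar\psi_t,\;A'[x](\xi_t\zeta_t^T-I)\big).$$

Here $\|R_t\|\le\omega(1+|\bar\psi_t|+|\zeta_t|)$, where $\omega>0$ is as small as we please if $\mathcal B$ is small and $T$ is large. The $U_t$ are i.i.d., integrable and centered.

Call $T$ *good* if, for every $T'\ge T$,

$$\max_{T'\le t<NT'}\Big\|\sum_{s=T'}^t\gamma_sU_s\Big\|\le\omega,\qquad\sum_{T'\le s<NT'}\gamma_s(1+|\bar\psi_s|+|\zeta_s|)\le C_N.$$

For a suitable deterministic $C_N$, the strong law and summation by parts show that a.s. all large $T$ are good. Goodness depends only on the variables from time $T$ on.

Let $T$ be good. On a block $[T',NT')$, the partial products $\Pi_s$ of the matrices $I+\gamma_s(L+U_s+R_s)$ have norm and total variation bounded independently of $T'$ and of $\omega\le1$. By summation by parts, the partial sums of $\gamma_s(U_s+R_s)\Pi_s$ are $O(\omega)$. By Gronwall's inequality, the full product is $e^{L\log N}+O(\omega+1/T')$. We fix $\omega$ and $\mathcal B$ so that, for large $T$, every such product equals $N^{-\kappa}(P+R)$ with $R$ as in (16).

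If $y_T$ is a nonzero multiple of $y_0$, it follows that $|y_{TN^j}|\ge k(N^{-\kappa}/2)^j$. Thus $y_t$ is not $O(t^{-\theta})$.

On the other hand, suppose both trajectories satisfy $|u_t-u_*|=O(t^{-\theta})$. The functions $d_s$ are uniformly Lipschitz. By (4) and goodness, the $K$-component of $y_t$ is then at most $Ct^{-1}\sum_{T\le s<t}s^{-\theta}|\zeta_s|=O(t^{-\theta})$. This is a contradiction.

So fix $K_T$ and a good future. The values of $u_T$ whose trajectory stays in $\mathcal B$ and has the stated rate form a Borel set that meets each line parallel to $x_0$ at most once. This set is Lebesgue null.

Now condition on $\mathcal F_{T-1}$, $\xi_{T-1}$, $\eta_{T-1}$ and all variables from time $T$ on. Then $K_T$ is fixed and $\bar\psi_{T-1}$ has a density. If $X_{T-1}\in\mathcal B$, then $G(K_{T-1})$ is onto, so $u_T$ has a density as well. A union over $T$ completes the proof. ∎

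The following is a version of the attractor principle of Benaïm(1999). It does not use (5).

**Lemma 2.8** Assume $\lambda=0$, [1] and [3]–[6], and let $\psi$ have an everywhere positive density. Let $\Phi_\tau$ be the flow of $h$. Let $\mathcal U\ne\emptyset$ and $\mathcal O$ be compact sets of states with $K$ of full rank. Suppose that $\Phi_1(\mathcal U)\subset\operatorname{int}\mathcal U$, and that $\Phi_\tau(\mathcal U)\subset\operatorname{int}\mathcal O$ for $0\le\tau\le1$. Then, with positive probability, $X_t\in\mathcal O$ for all large $t$.

*Proof.* While $X_t\in\mathcal O$, the calculations in (8) and (9) give $X_{t+1}=X_t+\gamma_t\{h(X_t)+O(c_t)+n_t\}$, with a deterministic constant and

$$n_t=\big(-(1+1/t)G(K_t)\bar\psi_t1\{X_t\in\mathcal O\},\;M_t\big)+(0,\;\eta_t\zeta_t^T/c_t).$$

The first summand is a martingale difference with bounded conditional $p$-th moments. We apply the Doob and von Bahr-Esseen inequalities to it. The second is independent of the past, and Lemma 2.5(ii) applies to it. Hence, for every $\omega>0$ and all large deterministic $T$,

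$$\mathrm P\Big(\sup_{t\ge T}\Big|\sum_{s=T}^t\gamma_sn_s\Big|\le\omega\;\Big|\;\mathcal F_T\Big)\ge\tfrac12.$$

On this event, let $X_s\in\mathcal U$ for some $s\ge T$. By Gronwall's inequality, the iterates follow the flow within $O(\omega+c_T)$ until the sum of the steps $\gamma_t$ reaches $1$. For small $\omega$ and large $T$, they stay in $\mathcal O$ and end in $\mathcal U$. This argument can be repeated indefinitely. It remains to show that $\mathrm P(X_T\in\mathcal U)>0$.

By symmetry, the law of $\zeta$ is not carried by a hyperplane through $0$. So $\zeta_1,\dots,\zeta_n$ are linearly independent with positive probability. Condition on such a sequence of perturbations, and let $T\ge n+2$. The sums and differences $z_t^+\pm z_t^-$, $t<T$, have a positive joint density.

Each of $K_{T-1}$ and $K_T$ is a surjective affine function of the differences. Thus $K_T$ has full support, and $K_{T-1}$ has full rank a.s. Given the other variables, $u_T$ is then a surjective affine function of the last sum. Hence $X_T$ has full support. ∎

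*Proof of Theorem 2.2.* At a stationary point where the Hessian has a negative eigenvalue, $\kappa<0$. Apply Lemma 2.7 with $\theta=0$. Countably many of the resulting balls cover all such points $X_*$. By Theorem 2.1, convergence of $u_t$ implies convergence of $X_t$ to a zero of $h$. This proves (i).

If the Hessian is positive definite, then $\kappa>0$ and $L$ is stable. Take for $\mathcal U$ a small sublevel set of a quadratic Lyapunov function of $L$. Take for $\mathcal O$ a slightly larger set containing no other zero of $h$. Lemma 2.8 and Theorem 2.1 give (ii). ∎

*Proof of Corollary 2.3.* Under [5], the three displayed conditions are equivalent to [6]. Nondegenerate stationary points are isolated, so sufficiency follows from Theorems 2.1 and 2.2(i). Necessity follows from the converse in Theorem 2.1 and from Theorem 2.2(ii). ∎

### 2.4 Proof of Theorem 2.4

We need a conditional form of the limit theorem of Fabian(1968); see also Pelletier(1998). We include a proof because $h$ is only $C^1$.

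**Lemma 2.9** Let all eigenvalues of a matrix $L$ have real part at most $-\kappa<0$.

(i) If $x_{t+1}=x_t+\gamma_t\{Lx_t+o(|x_t|)+e_t\}$ and $0<\kappa'<\kappa$, then

$$|x_t|\le Ct^{-\kappa'}\Big(1+\sum_{s<t}s^{\kappa'-1}|e_s|\Big).$$

(ii) Let $0<\beta<\kappa$, and let $\sigma_t\sim t^{1/2-\beta}$ and the vector $b$ be deterministic. Let $w_t$ be centered and i.i.d. with covariance $\Gamma$, with $w_t$ measurable for $\mathcal F_{t+1}$ and independent of $\mathcal F_t$. Suppose that, on an event of positive probability,

$$x_{t+1}=x_t+\gamma_t\{Lx_t+o(|x_t|)+\sigma_tw_t+t^{-\beta}b+e_t\},\qquad\langle e\rangle_t=o(t^{-\beta}).$$

Conditionally on this event, $t^\beta x_t$ is asymptotically normal with mean $\int_0^\infty e^{\beta\tau}e^{\tau L}b\,d\tau$ and covariance $\int_0^\infty e^{2\beta\tau}e^{\tau L}\Gamma e^{\tau L^T}d\tau$.

*Proof.* (i) In a suitable Lyapunov norm, $|x_{t+1}|\le(1-\kappa'\gamma_t)|x_t|+\gamma_t|e_t|$ for large $t$. Iterate this inequality.

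(ii) Subtract $\langle e\rangle_t$ from $x_t$. By (6), we may then assume $e_t=o(t^{-\beta})$. Fix $\kappa'\in(\beta,\kappa)$. On the whole probability space, define

$$\hat x_{t+1}=\hat x_t+\gamma_t(L\hat x_t+\sigma_tw_t+t^{-\beta}b),\qquad\hat x_1=0.$$

The input at time $s$ enters $\hat x_t$ with a coefficient of norm at most $Cs^{-1}(s/t)^{\kappa'}$. This coefficient is $s^{-1}\{e^{L\log(t/s)}+o(1)\}$, uniformly for $s/t$ bounded below. Hence $\mathrm E|\hat x_t|=O(t^{-\beta})$, and the mean and covariance of $t^\beta\hat x_t$ converge to the stated integrals.

The coefficients of the $w_s$ in $t^\beta\hat x_t$ tend to zero uniformly, so Lindeberg's theorem applies. Any fixed number of initial terms is negligible. The limit is therefore unchanged by conditioning on an event in any $\mathcal F_j$, and, by approximation, on any event of positive probability.

Finally, apply (i) to $x_t-\hat x_t$, whose input is $o(1)(|\hat x_t|+t^{-\beta})$. The variables $t^{\beta-\kappa'}\sum_{s<t}s^{\kappa'-1}(|\hat x_s|+s^{-\beta})$ have bounded expectations. Thus $t^\beta(x_t-\hat x_t)\to0$ in probability on the given event. ∎

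*Proof of Theorem 2.4.* We work on $\Omega_*$, where $X_t\to X_*$. The second-order terms cancel in $d_t$. So $b_t=o(c_t)$, and $b_t=c_t^2(\Theta+o(1))$ if $f\in C^3$. Also

$$\ell_t=-c_t^2H^{-1}A_*^Tg+o(c_t^2)+\ell_t',$$

where $\ell_t'=-c_t^2H^{-1}A_*^T(\frac12f''(u_*)[\xi_t,\xi_t]-g)$.

Lemma 2.5(i) gives $\langle\ell'\rangle_t=o(t^{-1/2})$. It also shows that $\langle a\rangle_t$ and $\langle M\rangle_t$ are $o(t^{-\beta})$, and that $\delta_t=O(t^{-\theta})$ for all $\theta<\beta$. By (7) and Lemma 2.9(i),

$$X_t-X_*=O(t^{-\theta})\qquad\text{for every }\theta<\min(\beta,\kappa). \tag{17}$$

If $\kappa\le\beta$, then $b_0<0$. Lemma 2.7 excludes $|u_t-u_*|=O(t^{-\theta})$ for every rational $\theta\in(\kappa,1)$. Together with (17), this proves (ii).

For (i), use (8) and (9) to apply Lemma 2.9(ii) to $X_t-X_*$, with $w_t=(0,\eta_t\zeta_t^T/c)$ and $\sigma_t=c/c_t$. The vector $b$ is $0$ for $\varepsilon>1/6$, and $c^2(-H^{-1}A_*^Tg,\Theta)$ for $\varepsilon=1/6$. The covariance of $(\eta\zeta^T/c)^T\rho$ is $\nu\rho^TV\rho\,I/(2c^2)$, so (15) gives the stated covariance. For $\varepsilon=1/6$, the mean follows from (15) and

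$$\int_0^\infty e^{-2\tau/3}\Psi\,d\tau=(\tfrac49I+B)^{-1},\qquad\int_0^\infty e^{-2\tau/3}\Psi'\,d\tau=\tfrac23(\tfrac49I+B)^{-1}.$$

For (iii), put $x_t=u_t-u_*$. Since $\rho=0$, we have $G(K_t)F(u_t)=x_t+o(|x_t|)$. By (17), eventually $|K_t-A_*|\le t^{-\beta/2}$. So $(1+1/t)(G(K_t)-G(A_*))\bar\psi_t$ eventually agrees with a martingale difference of second moment $O(t^{-\beta})$. Its average is $o(t^{-1/2})$ by Lemma 2.5(i).

Now apply Lemma 2.9(ii) to (9) with $L=-I$, exponent $1/2$, $\sigma_t=1+1/t$ and $w_t=-H^{-1}A_*^T\bar\psi_t$. Here $b=0$ for $\varepsilon>1/4$, and $b=-c^2H^{-1}A_*^Tg$ for $\varepsilon=1/4$. ∎

## 3. EXAMPLES

This section treats three systems analytically.

### 3.1 A system for which the earlier theorem fails

Take $f(u)=(u,\frac12\cos u)^T$ and $r=(0,20)^T$. Use standard Gaussian noise, $\xi_t=\pm1$ and $c_t=t^{-1/3}$. Since $A(a)^TA(b)=1+\frac14\sin a\sin b\ge\frac34$, all seven conditions of Maeda et al.(1994) hold. The unique global minimizer is $0$. However,

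$$J'(u)=u+10\sin u-\tfrac18\sin2u$$

is negative at $3\pi/2$ and positive at $2\pi$, and $J''\ge3/4$ between these points. By Theorem 2.2(ii), $u_t$ converges to a point of $(3\pi/2,2\pi)$ with positive probability, from every initial value. Thus (2) fails.

### 3.2 A linear system

The $11\times10$ linear system simulated in Maeda et al.(1994) has $\rho=(1,-1,-1,0,\dots,0)^T$, $B=0$ and $\kappa=1$. Their perturbation has $\nu=10$. Their noise, taken with independent components, has $\rho^TV\rho=0.01$.

Let $c_t=t^{-\varepsilon}$ with $1/6\le\varepsilon<1/2$. By Theorem 2.4, $t^{1/2-\varepsilon}(u_t-u_*)$ has a centered normal limit with covariance $0.1(1+2\varepsilon)^{-3}H^{-2}$. Their choice $\varepsilon\approx1/3$ gives errors of order about $t^{-1/6}$, whereas $\varepsilon=1/6$ gives $t^{-1/3}$.

### 3.3 The right angle cannot be enlarged

For $n=1$, inequality (5) implies [2](a). So uniformly acute angles between the vectors $f'(u)$, with lengths bounded below, suffice for [2]. The next result shows that no larger angle suffices, even for a strongly convex problem.

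**Proposition 3.1** For every $\delta>0$ there are a smooth $f:\mathbb R\to\mathbb R^3$ satisfying [1] and a vector $r$ with the following properties.

(i) $J$ is strongly convex, $0\notin\mathcal C$, and any two vectors $f'(a),f'(b)$ form an angle less than $\pi/2+\delta$.

(ii) If $\lambda=0$, [3]–[6] hold and $\psi$ has an everywhere positive density, then with positive probability $u_t$ does not converge.

*Proof.* The auxiliary notation is local to this proof.

*Construction.* Choose $s\in(0,1)$ with $\arccos(-s)<\pi/2+\delta$, and unit vectors $e_1,e_2\in\mathbb R^2$ with $e_1\cdot e_2=-s$. Let $\chi$ be smooth, even and nondecreasing on $[0,\infty)$. Let it vanish on $[0,1]$, be positive on $(1,\infty)$, and equal $1$ on $[2,\infty)$.

Denote by $w_1(a)$ and $w_2(a)$ the means over $\vartheta\in[0,2\pi]$ of $\chi(a\cos\vartheta)$ and $2\sin^2\vartheta\,\chi(a\cos\vartheta)$. For $a>1$, $w_1$ is positive and nondecreasing, and $w_2\le2(1-a^{-2})w_1$. Also $w_2\to1$ as $a\to\infty$. For $a_0>1$, put

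$$M=\frac{16}{s\,w_1(a_0)},\qquad d(a)=(1-w_2(a))e_1+w_2(a)Me_2.$$

Then $|d(a_0)-e_1|\le2(1-a_0^{-2})(1+16/s)$. Fix $a_0$ so that this is less than $s/2$. Then fix $a_1>a_0$ with $|d(a_1)-Me_2|<M/2$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'=(1-\chi)e_1+\chi Me_2$. Let $g$ be smooth, even and convex, equal to $u^2/2$ for $|u|\le a_1+1$, and with $g''$ of compact support. For large $R$, take

$$f(u)=(\varphi(u),\,g(u)/R),\qquad r=(0,0,-R^3).$$

The values of $\varphi'$ lie on the segment $[e_1,Me_2]$, which avoids $0$. This gives $0\notin\mathcal C$ and, for large $R$, the angle bound. Moreover,

$$J''=|\varphi'|^2+\varphi\cdot\varphi''+g'^2/R^2+(R^2+g/R^2)g''.$$

This is at least $R^2-C$ for $|u|\le2$, and at least $M^2$ elsewhere. So (i) holds. Since $J$ is even, its only stationary point is $0$.

*The flow.* Write $K=(K_0,K_3)$ with $K_0=xe_1+zMe_2\in\mathbb R^2$. Replace $K_3$ by the coordinate $y=K^TF/(R|K_0|)$, and set $u=a\cos\vartheta$, $y=a\sin\vartheta$. Consider the box

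$$\mathcal Q:\qquad a_0\le a\le a_1,\qquad|x|\le2,\qquad w_1(a_0)/2\le z\le2.$$

On $\mathcal Q$ we have $|x|\le szM/4$. Hence $K_0\neq0$, $K_0\cdot e_1\le-\frac35s|K_0|$ and $K_0\cdot e_2\ge\frac35|K_0|$. Therefore

$$K_0\cdot d(a_0)<0<K_0\cdot d(a_1). \tag{18}$$

Near $\mathcal Q$ we have $K_3=O(R^{-2})$ and $J'=R^2u+O(1)$. Along the flow of $h$, the derivative of $K^TF$ is $J'-K^TF+(K^TA)\dot u$. It follows that

$$\dot u=-\frac{Ry}{|K_0|}+O(R^{-1}),\qquad\dot y=\frac{Ru}{|K_0|}-\frac{2y\,K_0\cdot\varphi'(u)}{|K_0|^2}+O(R^{-1}),\qquad\dot K_0=\varphi'(u)-K_0.$$

Thus $\dot\vartheta=R/|K_0|+O(1)$, while $a,x,z$ have bounded velocities. Averaging these velocities over $\vartheta$ gives

$$\dot a=-a\,\frac{K_0\cdot d(a)}{|K_0|^2},\qquad\dot x=1-w_1(a)-x,\qquad\dot z=w_1(a)-z. \tag{19}$$

By (18), this field points strictly inward on every face of $\mathcal Q$. Its time-one map therefore sends $\mathcal Q$ into its interior.

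We now make the classical averaging substitution. Take a periodic $\vartheta$-primitive of the oscillating part of the leading velocity of $(a,x,z)$, multiply it by $|K_0|/R$, and subtract it from $(a,x,z)$. The new variables differ from the old by $O(R^{-1})$ and satisfy (19) up to $O(R^{-1})$. By Gronwall's inequality, $(a,x,z)$ follows (19) within $O(R^{-1})$ on $0\le\tau\le1$, uniformly over initial points in $\mathcal Q$ and initial angles.

*Conclusion.* For large $R$, Lemma 2.8 applies to $\mathcal U=\{(a,x,z)\in\mathcal Q\}$ and a compact neighborhood $\mathcal O$ on which $a>0$ and $K_0\ne0$. The only zero of $h$ has $u=y=0$, so it is not in $\mathcal O$.

If $u_t$ converged, then $\bar K_t$, $Y_t$ and $X_t$ would converge, by Lemma 2.6. Since $\sum\gamma_t=\infty$, (7) would force the limit to be a zero of $h$. This is impossible when $X_t$ stays in $\mathcal O$. ∎

This system satisfies [2′] once $\lambda>2m_1^2$. By Theorem 2.1, the ridge restores almost sure convergence to its minimizer.

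## 4. CONCLUSION

The energy identity (11) controls the input and the Jacobian estimate together, for residuals of any size. Under the conditions of Maeda et al.(1994) on the system, it gives convergence to the stationary set for every $0<\varepsilon<1/2$. For i.i.d. noise and perturbations, moments of order $1/(1-\varepsilon)$ are necessary and sufficient for the joint convergence in Theorem 2.1(i). If also the noise has a positive density and the stationary points are nondegenerate, a given least-square input is the almost sure limit exactly when it is the only local minimizer.

The right angle in the shape condition is sharp for the original procedure. With a sufficiently large ridge and moments of some order above $1/(1-\varepsilon)$, convergence to the stationary set holds for every $C^2$ system with bounded first and second derivatives and coercive squared error. We have not determined whether (5) alone, without (a), (b) or (c), guarantees bounded iterates when $m>n\ge2$.
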